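\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Longest Shortest-Path Connection Bound in Transmission Expansion Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding new buses to a transmission grid calls for voltage-angle bounds between buses that existing lines do not connect. Jabbari-Marand and Escobedo showed that the tightest path-based bound for such a pair is the weight of its longest shortest-path connection (LSPC), provided that existing lines connect every pair in its refined reachability set other than the pair itself. This paper gives a short, self-contained proof of their theorem under the same hypothesis. Validity follows by keeping only the end lines of a built path. Tightness follows from one explicit vector of angles, which replaces the original refinement lemma. The inequality holds directly whenever the investments connect the two buses, and otherwise after a shift of angles that changes no power flow.
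\end{abstract}

\section{Introduction}\label{sec1}
Transmission expansion planning (TEP) selects the lines to build so that a grid can serve its demand at least cost. Under the direct-current approximation (DC-TEP), it is usually written as a mixed-integer linear program (MILP) in which big-$M$ constraints switch off the voltage law on unbuilt lines. The big-$M$ coefficients are bounds on voltage-angle differences, and smaller bounds give stronger relaxations.

When existing lines connect two buses, a shortest path supplies such a bound. When they do not, the classical choice is a longest path \cite{binato}, which is NP-hard to find. Jabbari-Marand and Escobedo \cite{jme} avoid this computation with the longest shortest-path connection (LSPC) algorithm. Their main result \cite[Theorem~1]{jme} states that, under a connectivity condition on the neighbors of the two buses, its first phase returns the tightest path-based bound. Their proof uses a two-case lemma on refining a set of neighbor pairs, a derivation for each of three types of connection, and a closing argument that no connection can be dropped or shortened.

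This paper proves the same theorem in two short steps, with no auxiliary lemma and a single formula for all three types. The first step condenses the validity argument of \cite{jme}. The second, which is where the proofs differ, writes down an investment plan and angles that attain the bound. The only tool is the triangle inequality. The bound and the definitions behind it are due to \cite{jme}, and the use of distances as potentials is classical \cite{duffin,schrijver}.

Section~\ref{sec2} sets up the model and reviews earlier bounds. Section~\ref{sec3} explains what a proof of tightness has to supply. Section~\ref{sec4} states and proves the theorem, and Section~\ref{sec5} concludes.

\section{Modeling framework and background}\label{sec2}
As in \cite{jme}, two buses are joined by at most one line, which is either existing or candidate. Lines are undirected, apart from an arbitrary orientation that fixes the sign of the flow.

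\subsection{Notation overview}
\subsubsection*{Sets}
\begin{tabular}{ll}
$\mathcal B$, $\Omega^0$, $\Omega^1$ & Buses, existing lines, and candidate lines\\
$G^0=(\mathcal B,\Omega^0)$ & Initial network; its connected components are called \emph{zones}\\
$G=(\mathcal B,\Omega^0\cup\Omega^1)$ & Expansion network\\
$H$ & A \emph{realized network}, i.e., any graph with $G^0\subseteq H\subseteq G$
\end{tabular}
\subsubsection*{Parameters}
\begin{tabular}{ll}
$x_{kl}$, $\overline P_{kl}$ & Reactance and capacity of line $(k,l)$, both positive\\
$w_{kl}=x_{kl}\overline P_{kl}$ & Weight of line $(k,l)$; by convention, $w_{kk}=0$\\
$\delta_H(k,l)$, $\delta(k,l)$ & Shortest-path weight in $H$ and in $G^0$ ($\infty$ if there is no path)\\
$d_n$, $\overline g_n$ & Demand and generation limit at bus $n$\\
$\overline\theta_{kl}$ & Big-$M$ coefficient of candidate line $(k,l)$
\end{tabular}
\subsubsection*{Variables}
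\begin{tabular}{ll}
$y_{kl}\in\{0,1\}$ & Decision to build candidate line $(k,l)$\\
$P_{kl}$, $g_n$, $\theta_n$ & Line flow, generation, and voltage angle
\end{tabular}

\subsection{MILP disjunctive formulation of DC-TEP}
A plan $y$ determines the realized network $H$ of existing and built lines. Call $(y,P,g,\theta)$ an \emph{operating point} if $0\le g_n\le\overline g_n$ and the net outflow equals $g_n-d_n$ at each bus $n$, unbuilt lines carry no flow, and
\begin{equation}\label{eq:kvl}
x_{kl}P_{kl}=\theta_k-\theta_l,\qquad |P_{kl}|\le\overline P_{kl}\qquad\text{for every line $(k,l)$ of $H$}.
\end{equation}
DC-TEP minimizes a linear cost in $(y,g)$ over the operating points. The disjunctive formulation models each candidate line by
\begin{equation}\label{eq:bigm}
|P_{kl}|\le\overline P_{kl}\,y_{kl},\qquad |x_{kl}P_{kl}-(\theta_k-\theta_l)|\le\overline\theta_{kl}(1-y_{kl}).
\end{equation}
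Its solutions are thus the operating points that satisfy $|\theta_k-\theta_l|\le\overline\theta_{kl}$ on every unbuilt line.

\subsection{Review of angle-difference bounds}
Call $\theta\in\mathbb R^{\mathcal B}$ \emph{admissible} for $H$ if $|\theta_k-\theta_l|\le w_{kl}$ on every line of $H$. By \eqref{eq:kvl}, the angles of an operating point are admissible. Summing along a shortest path shows that admissible angles satisfy
\begin{equation}\label{eq:tele}
|\theta_i-\theta_j|\le\delta_H(i,j)\qquad\text{for all } i,j\in\mathcal B.
\end{equation}

Binato et al.\ \cite{binato} apply this inequality in $G^0$ to the endpoints of candidate lines, and Skolfield et al.\ \cite{skolfield} use it for more general pairs and paths. Moulin et al.\ \cite{moulin} relate minimal big-$M$ values to shortest and longest paths. For transmission switching with a fixed connected spanning subgraph, Fattahi et al.\ \cite{fattahi} show that the shortest-path bound is attained in some instances. Close in spirit to LSPC, Neumann and Brown \cite[Section~3.1.4]{neumann} bound the angle between the reference buses of two zones. They add one candidate line at a time, compute a shortest path, and keep the largest value.

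\section{Importance of a tightness certificate}\label{sec3}
A \emph{path-based bound} for buses $i$ and $j$ must be at least their distance in every realized network that connects them \cite[Section~2.3]{jme}. For buses connected in $G$, the tightest such bound is therefore
\begin{equation}\label{eq:L}
L_{ij}:=\max\{\delta_H(i,j)\mid G^0\subseteq H\subseteq G,\ \delta_H(i,j)<\infty\}.
\end{equation}
A long path does not by itself bound $L_{ij}$ from below, because building it may also create a shorter one. Admissible angles do, by \eqref{eq:tele}.

\begin{example}\label{ex1}
Let $(i,a)$ and $(a,b)$ be existing lines of weight $1$. Let $(i,b)$ and $(b,j)$ be candidate lines of weights $3$ and $1$. The path $\langle(i,b),(b,j)\rangle$ has weight $4$, yet every realized network that connects $i$ and $j$ contains a path of weight $3$ between them. If only $(b,j)$ is built, the angles $(\theta_i,\theta_a,\theta_b,\theta_j)=(0,1,2,3)$ are admissible. They certify that $L_{ij}=3$.
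\end{example}

\section{The longest shortest-path connection bound}\label{sec4}
Fix buses $i$ and $j$ that are connected in $G$ but lie in different zones. (If they are not connected in $G$, the set defined next is empty and there is no bound to prove.)

\subsection{Validity and tightness}
The following definition collects \cite[Definitions~2--4]{jme}.

\begin{definition}\label{def}
A \emph{neighbor pair} $[a,b]$ consists of a neighbor $a\ne j$ of $i$ and a neighbor $b\ne i$ of $j$ in $G$ that are connected in $G-\{i,j\}$, possibly with $a=b$. The \emph{reachability set} consists of all neighbor pairs, together with $[i,j]$ if $(i,j)\in\Omega^1$. It is \emph{refined} by replacing each neighbor pair $[a,b]$
\[
\text{with } [i,b] \text{ if } (i,a)\in\Omega^0 \text{ or } \delta(i,b)<\infty,
\qquad
\text{with } [a,j] \text{ if } (b,j)\in\Omega^0 \text{ or } \delta(a,j)<\infty.
\]
\end{definition}

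If both rules apply to a neighbor pair, the proof works whether one replacement or both are kept.

Let $S$ be the refined set, with the element $[i,j]$, if present, renamed $[i,i]$. The \emph{end lines} of $[u,v]\in S$ are $(i,u)$, unless $u=i$, and $(v,j)$, unless $v=j$. Define
\begin{equation}\label{eq:W}
W(u,v):=w_{iu}+\delta(u,v)+w_{vj},\qquad M:=\max_{[u,v]\in S}W(u,v).
\end{equation}
For $[i,i]$, $[i,b]$, and $[a,b]$, this formula gives $w_{ij}$, $\delta(i,b)+w_{bj}$, and $w_{ia}+\delta(a,b)+w_{bj}$, and $[a,j]$ is symmetric to $[i,b]$. These are the three connection weights of \cite{jme}, so $M$ is the LSPC bound, written $w(\hat\rho_{ij})$ there. The hypothesis of \cite[Theorem~1]{jme} is that every refined pair other than $[i,j]$ is connected in $G^0$. After the renaming, no exception is needed.

\begin{theorem}[cf.\ {\cite[Theorem~1]{jme}}]\label{thm}
Let $i$ and $j$ be connected in $G$ but not in $G^0$, and suppose that every pair in $S$ is connected in $G^0$. Then
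\begin{equation}\label{eq:main}
|\theta_i-\theta_j|\le\delta_H(i,j)\le M
\end{equation}
for every realized network $H$ that connects $i$ and $j$ and every $\theta$ admissible for $H$. For some such $H$ and $\theta$, both inequalities are equalities. In particular, $M=L_{ij}$ is the tightest path-based bound.
\end{theorem}

\begin{proof}
\textbf{Validity.} Take a simple path from $i$ to $j$ in $H$. If it is the single line $(i,j)$, then $[i,i]\in S$. Otherwise, its second and second-to-last buses form a neighbor pair $[a,b]$, and $S$ contains $[a,b]$, $[i,b]$, or $[a,j]$. Either way, some $[u,v]\in S$ has its end lines on the path. Since $H$ contains these lines and all of $G^0$, we get $\delta_H(i,j)\le W(u,v)\le M$. Together with \eqref{eq:tele}, this gives \eqref{eq:main}.

\textbf{Tightness.} Choose $[u,v]\in S$ with $W(u,v)=M$, and let $Z$ be the zone containing $u$ and $v$. Let $H$ consist of $G^0$ and the end lines of $[u,v]$, so that $H$ connects $i$ and $j$.

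If $i\in Z$, then $u=i$. Indeed, in that case $j\notin Z$, so $v\ne j$; if also $u\ne i$, then $[u,v]$ would be a neighbor pair left unreplaced although $\delta(i,v)<\infty$. Symmetrically, if $j\in Z$, then $v=j$. Hence the angles
\begin{equation}\label{eq:cert}
\theta_k:=\begin{cases}
w_{iu}+\delta(u,k) & \text{if } k\in Z,\\
M & \text{if $k\notin Z$ and $k$ is in the zone of $j$},\\
0 & \text{otherwise}
\end{cases}
\end{equation}
satisfy
\[
\theta_i=0,\qquad \theta_u=w_{iu},\qquad \theta_v=M-w_{vj},\qquad \theta_j=M.
\]
Across each end line, the angle difference equals the weight. Across an existing line $(k,l)$ in $Z$, it is $|\delta(u,k)-\delta(u,l)|\le w_{kl}$. Across any other existing line, it is $0$. Thus $\theta$ is admissible for $H$ and $|\theta_i-\theta_j|=M$, which forces equality throughout \eqref{eq:main}.
\end{proof}

\subsection{Interpretation in DC-TEP}
The proof of the theorem is complete. Two supplementary facts relate it to the planning model. The first is that the certificate corresponds to an actual power flow.

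\begin{proposition}\label{prop:attain}
Under the hypotheses of Theorem~\ref{thm}, there are nonnegative demands and generation limits for which some operating point connects $i$ and $j$ and has $|\theta_i-\theta_j|=M$.
\end{proposition}

\begin{proof}
Take $H$ and $\theta$ from the tightness step. Set $P_{kl}=(\theta_k-\theta_l)/x_{kl}$ on the lines of $H$ and $P_{kl}=0$ elsewhere. Admissibility gives \eqref{eq:kvl}. Writing $s_n$ for the net outflow at bus $n$, set $g_n=\overline g_n=\max\{s_n,0\}$ and $d_n=\max\{-s_n,0\}$.
\end{proof}

For prescribed demands and generation limits, the largest angle difference may be smaller than $M$. Neither Theorem~\ref{thm} nor its original claims tightness in that sense.

The second fact covers plans that leave $i$ and $j$ disconnected. The angles on each component can then be shifted freely (see, e.g., \cite[Example~1]{fattahi}), so any finite bound must refer to a suitable choice of shifts. One choice serves all pairs at once.

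\begin{proposition}\label{prop:shift}
For every operating point $(y,P,g,\theta)$, there is an operating point $(y,P,g,\theta')$ with $|\theta'_k-\theta'_l|\le L_{kl}$ for all buses $k,l$ connected in $G$.
\end{proposition}

\begin{proof}
Start with the realized network $H$ of $y$. While some candidate line joins two components of $H$, add a constant to the angles of one of them so that the ends of the line have equal angles, and add the line to $H$, leaving $y$ unchanged. Each step keeps the angles admissible for $H$ and preserves the differences across lines already in $H$. The final angles $\theta'$ therefore form an operating point with $(y,P,g)$. The final $H$ has the same components as $G$, so \eqref{eq:tele} and \eqref{eq:L} give $|\theta'_k-\theta'_l|\le\delta_H(k,l)\le L_{kl}$.
\end{proof}

Consequently, one may use any coefficients $\overline\theta_{kl}\ge L_{kl}$ in \eqref{eq:bigm} and impose the LSPC inequality for all pairs that satisfy the hypotheses of Theorem~\ref{thm}, without losing any feasible $(y,P,g)$.

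\section{Conclusion}\label{sec5}
Under the connectivity condition of \cite{jme}, the exactness of the LSPC bound rests on two observations. Every realized network that connects the two buses contains the end lines of some refined pair. Building only the end lines of a maximizing pair admits the angles \eqref{eq:cert}, which attain the bound. The second phase of the LSPC algorithm, which adds bounds along expansion trees, lies outside that theorem and was not treated here. A natural next step is to determine when similar certificates exist for it.

\section*{Data availability}
No data were used or generated in this work.

\end{document}
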